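\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\vt}{v_{th}}
\newcommand{\e}[1]{Eq.~(\ref{#1})}

\begin{document}

\title{When do rate and CV determine the input of a nonlinear integrate \& fire neuron? The roles of convexity and reset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integrate \& fire neuron driven by white Gaussian noise has two input parameters, the mean $\mu$ and the intensity $D$. Vilela and Lindner showed that the firing rate and the coefficient of variation (CV) of the interspike interval determine them in the perfect and leaky models and, given a numerically observed monotonicity, in the quadratic model. They left other nonlinearities open. Here we prove uniqueness, under mild regularity assumptions, for every convex nonlinearity whose reset satisfies an explicit tangent condition. This covers the three models above, and the exponential model with a reset at least one slope factor below the onset voltage. In this class we also find all attainable pairs of rate and CV, and we show that the CV can be replaced by the mean of any strictly convex function of the interval, if that mean is finite. Neither hypothesis can be omitted. For a nonlinear leak that is linear below the reset, uniqueness is equivalent to convexity. With the threshold at infinity, uniqueness fails in the quadratic model for every finite reset, and in the exponential model for resets near or above the onset voltage.
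\end{abstract}

\section{Introduction}

Stochastic integrate \& fire (IF) neurons are often calibrated by two numbers, the firing rate and the coefficient of variation (CV) of the interspike interval (ISI). One adjusts the mean $\mu$ and the intensity $D$ of a white-noise input until both numbers have prescribed values. Models with different subthreshold nonlinearities can then be compared in the same firing regime \citep{VL09b}. The procedure is well defined only if the prescribed values are produced by exactly one input.

\citet{VL09a} studied this problem for the perfect (PIF), leaky (LIF), and quadratic (QIF) models and concluded that there is at most one such input. For the PIF they inverted the moment formulas. For the LIF they showed, by inequalities for the error function, that the ISI variance increases along the contour lines of the rate. For the QIF they combined a scaling relation with a monotonicity of the CV that \citet{LLB03} had inferred from limit cases and numerical integration. They posed the case of a general nonlinearity as an open problem and singled out the exponential model (EIF) of \citet{FT03}, which describes recordings from pyramidal cells well \citep{Bad08}. We know of no later uniqueness result that goes beyond the three original models.

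In this paper we treat all convex nonlinearities at once, subject to the regularity assumptions of sec.~\ref{sec:def} and to a condition on the reset. For this class, Theorem~\ref{th:main} strengthens the uniqueness statement in two ways. It identifies the pairs of rate and CV for which an input exists. It also shows that, at fixed rate, the whole ISI distribution spreads in the convex order as the noise grows. The class contains the PIF, the LIF, the QIF (now without numerical input), and the EIF with a reset at least one slope factor below the onset voltage. Theorems~\ref{th:leak} and \ref{th:reset} show that uniqueness can fail without convexity and without the reset condition. The answer for an arbitrary nonlinearity is therefore negative.

The plan of following the variance along a rate contour line is taken from the LIF proof of \citet{VL09a}, who attribute it to J.~Br\"ocker. Our way of carrying it out borrows three general ideas. We use the mean remaining passage time as a coordinate, much like the stochastic phase of \citet{SP13}. We compare two solutions through a one-parameter family of transformations, as in the sliding method \citep{BN91}. Finally, we turn an inequality between diffusion coefficients into a convex ordering, as \citet{Haj85} and \citet{EJS98} did for the position of a diffusion at a fixed time. The pathwise comparisons of passage times by \citet{SS04} cannot serve here, since two different distributions with the same mean are never ordered in that sense.

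The models and their statistics are introduced in sec.~\ref{sec:models}. Convex nonlinearities are treated in sec.~\ref{sec:convex}, nonconvex leaks in sec.~\ref{sec:leak}, and resets that violate our condition in sec.~\ref{sec:reset}. Open questions are collected in sec.~\ref{sec:conc}, and technical estimates in the appendices.

\section{Nonlinear integrate \& fire neuron models}\label{sec:models}

\subsection{Definition of the models}\label{sec:def}

The dimensionless voltage obeys
\begin{equation}
dv=[f(v)+\mu]\,dt+\sqrt{2D}\,dW,
\end{equation}
where $W$ is a standard Brownian motion. The ISI $T$ is the first passage time from the reset $v_r$ to the threshold $\vt$, with $-\infty\le v_r<\vt\le\infty$. If an end is infinite, $T$ is defined as the monotone limit of passage times between finite points. Throughout the paper we assume the following.
\begin{itemize}
\item[(A1)] The function $f$ is locally Lipschitz on $\{v\in\mathbb R:v\le\vt\}$. It is nonincreasing to the left of a finite point $v_*\le\vt$ and nondecreasing to the right of it. By moving a constant into $\mu$, we take $f(v_*)=\min f=0$.
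\item[(A2)] Either $f(v)\to\infty$ as $v\to-\infty$, and we put $\mu_0=-\infty$, or $f=0$ on $(-\infty,v_*]$, and we put $\mu_0=0$.
\item[(A3)] If $v_r$ or $\vt$ is infinite, then $1/f$ is integrable near that end.
\end{itemize}
The input parameters range over $\mu>\mu_0$ and $D>0$, which is where the mean ISI is finite. We write $h=f+\mu$ for the drift and $U$ for a potential, $U'=-h$.

\subsection{Measures}

Let $M=\lr{T}$ and $\sigma^2=\lr{T^2}-M^2$, so that $r=1/M$ and $CV=\sigma/M$. We say that \emph{uniqueness holds} if the map $(\mu,D)\mapsto(r,CV)$ is injective. Define
\begin{equation}
(Kg)(x)=\frac1D\int_{-\infty}^x e^{[U(x)-U(y)]/D}g(y)\,dy,\qquad m=K1,\qquad q=DK(m^2).
\end{equation}
If $g$ is continuous and bounded near $-\infty$, then $Kg$ is the only solution of $Dw'+hw=g$ that is bounded near $-\infty$. In particular,
\begin{equation}\label{m}
Dm'+hm=1,\qquad m(x)=\int_0^\infty\exp\Big(-\int_0^t h(x-Dt')\,dt'\Big)dt .
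\end{equation}
The classical passage time formulas \citep{PAV33,LLB03} state that the mean passage time from $x$ to the threshold, and the mean and variance of the ISI, are
\begin{equation}
u(x)=\int_x^{\vt}m\,dy,\qquad M=u(v_r),\qquad \sigma^2=2\int_{v_r}^{\vt}q\,dx .
\end{equation}
Written out, with $v_r<x<\vt$ in both integrals, they read
\begin{align}
M&=\frac1D\int_{y<x}e^{[U(x)-U(y)]/D}\,dy\,dx,\label{M}\\
\sigma^2&=\frac2{D^2}\int_{y_1,y_2<w<x}e^{[U(x)+U(w)-U(y_1)-U(y_2)]/D}\,dy_1dy_2\,dw\,dx.\label{V}
\end{align}

It is useful to replace the voltage $x$ by $z=-u(x)$, which ranges over an interval $(z_-,0)$ and satisfies $dz=m\,dx$. By It\^o's formula and \e{m}, the process $Z=-u(v)$ obeys
\begin{equation}\label{Z}
dZ=dt+\sqrt{2S(Z)}\,dW,\qquad S(z)=D\,m(x)^2 .
\end{equation}
Every IF neuron is thus a perfect integrator with unit drift, reset $-M$, threshold $0$, and a state-dependent \emph{effective noise intensity} $S$.

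The variance can be expressed through $S$. Let $R=q/m$ and $I(x)=\int_{-\infty}^xe^{-U/D}dy$. Then $I'/I=1/(Dm)$ and $R(x)=I(x)^{-1}\int_{-\infty}^xI\,m\,dy$. It follows that
\begin{equation}\label{Rode}
\frac{dR}{dx}=m-\frac{R}{Dm},
\end{equation}
and, in the coordinate $z$,
\begin{equation}\label{VS}
R=\int_{z_-}^z\exp\Big(-\int_{z'}^z\frac{dz''}{S(z'')}\Big)dz',\qquad \sigma^2=2\int_{-M}^0R\,dz .
\end{equation}
Note also that, by its definition, $R(x)$ is a weighted average of $Dm^2$ over $(-\infty,x)$.

\subsection{General properties of the contour lines for the rate}

In Appendix~\ref{app:basic} we check that $M$ and $\sigma^2$ are finite, continuous in $(\mu,D)$, and strictly decreasing in $\mu$. At fixed $D$, moreover, $M$ takes every positive value. The contour line for a rate $r$ is therefore a graph $\mu=\mu_r(D)$, $D>0$. We denote the CV on this line by $C_r(D)$. Both $\mu_r(D)$ and $C_r(D)$ are continuous in $(r,D)$, and uniqueness holds if and only if every $C_r$ is strictly monotonic.

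The same appendix gives the weak-noise limit
\begin{equation}\label{weak}
\lim_{D\to0}C_r(D)=0\qquad\text{for all large $r$, and for all $r$ if $v_r\le v_*$.}
\end{equation}
For other weak-noise limits we use Laplace's principle. If $\Theta$ is continuous and bounded above on an open set $\Omega$, and $\int_\Omega e^\Theta<\infty$, then
\begin{equation}\label{laplace}
\lim_{D\to0}D\ln\int_\Omega e^{\Theta/D}=\sup_\Omega\Theta .
\end{equation}

\section{Integrate \& fire neurons with a convex nonlinearity}\label{sec:convex}

We say that the \emph{reset condition} holds if either $v_r=-\infty$, or $v_r\le v_*$ and
\begin{equation}\label{reset}
f(v)+f'(v)(v_r-v)\ge\min f\qquad\text{for almost all }v<v_r .
\end{equation}
In words, a tangent to $f$ taken below the reset must not fall under the minimum of $f$ before it reaches the reset.

\begin{theorem}\label{th:main}
Assume (A1)--(A3). Let $f$ be convex and let the reset condition hold.
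\begin{enumerate}
\item[(i)] For every rate $r$, the function $C_r$ is strictly increasing. Hence uniqueness holds.
\item[(ii)] Let $T_1,T_2$ be the ISIs for two inputs with the same rate and $D_1<D_2$. Then $\lr{\Phi(T_1)}\le\lr{\Phi(T_2)}$ for every convex $\Phi:(0,\infty)\to\mathbb R$. The inequality is strict if $\Phi$ is strictly convex and $\lr{\Phi(T_1)}$ is finite.
\item[(iii)] The map $(\mu,D)\mapsto(r,CV)$ is a homeomorphism onto $(0,\infty)\times(0,\infty)$ if $v_r$ is finite, and onto $(0,\infty)\times(0,1)$ if $v_r=-\infty$.
\end{enumerate}
\end{theorem}

By (ii), the input is also determined by the rate together with a finite value of $\lr{\ln T}$, or of $\lr{T^n}$ for one real $n\ne0,1$.

The proof has three steps. We first bound the growth of $\mu$ along a rate contour line. We then show that the effective noise intensity $S(z)$ is nondecreasing along the line, for every $z$. From this we deduce (i) and (ii). Part (iii) requires in addition a strong-noise limit, which is computed in Appendix~\ref{app:strong}.

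\subsection{Two points on a contour line in the $(D,\mu)$ plane}

Fix two inputs $(\mu_1,D_1)$ and $(\mu_2,D_2)$ with the same mean ISI $M$, and let $k=\sqrt{D_2/D_1}>1$. Subscripts $1$ and $2$ refer to these inputs. A dilation of the voltage by the factor $k$ equalizes the noise intensities, and we are free to choose its center $p\in\mathbb R$. Put
\[
A_px=p+k(x-p),\qquad b_p=\min\{\vt,A_p^{-1}\vt\},
\]
and for $x<b_p$ define
\begin{equation}
g_p(x)=\frac{h_2(A_px)}{k}-h_1(x),\qquad d_p(x)=u_1(x)-u_2(A_px).
\end{equation}
Almost everywhere, $g_p'(x)=f'(A_px)-f'(x)$. Convexity therefore implies that
\begin{equation}\label{shape}
g_p\text{ is nonincreasing for }x\le p\text{ and nondecreasing for }x\ge p .
\end{equation}
We have $d_p'(x)=k\,m_2(A_px)-m_1(x)$, and \e{m} gives
\[
D_1d_p''+h_1d_p'=-k\,m_2(A_px)\,g_p .
\]
Since $d_p'$ is bounded near $-\infty$ and $U_1\to\infty$ there, integration yields
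\begin{equation}\label{key}
e^{-U_1(x)/D_1}d_p'(x)=-\frac{k}{D_1}\int_{-\infty}^xe^{-U_1(y)/D_1}\,m_2(A_py)\,g_p(y)\,dy .
\end{equation}

Our first use of this identity is to show that $\mu_r(D)/\sqrt D$ is strictly decreasing, that is,
\begin{equation}\label{mu}
\mu_2/k<\mu_1 .
\end{equation}
Suppose the contrary and take $p=v_*$. Convexity and $f(v_*)=0$ give $f(x)\le f(A_px)/k$. Thus $g_p\ge0$, and $d_p'\le0$ by \e{key}. Because $v_r\le v_*\le\vt$, the interval $J=(A_p^{-1}v_r,A_p^{-1}\vt)$ is contained in $(v_r,\vt)$. Hence
\[
M=\int_Jk\,m_2(A_px)\,dx\le\int_Jm_1\,dx\le M .
\]
If $v_r$ and $\vt$ are finite, the second inequality is strict. If one of them is infinite, then $g_p$ is not identically zero. Otherwise we would have $f(A_px)=kf(x)$, so that $f$ would grow at most linearly, contrary to (A3). By \e{key}, $d_p'$ is then negative near the right end $b_p$ of $J$, and the first inequality is strict. Either case is a contradiction, which proves \e{mu}.

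We also note that $z_-$ is the same for both inputs. If $v_r=-\infty$, it equals $-M$. If $v_r$ is finite, \e{reset} says that $f(v)/(v_r-v)$ is nondecreasing for $v<v_r$, so $f$ grows at most linearly at $-\infty$. Far to the left, \e{m} gives $m(x)\ge(1-e^{-h(x-1)/D})/h(x-1)$. This is not integrable, and so $z_-=-\infty$.

\subsection{Uniqueness of the input for a given rate and CV}

\subsubsection{Behavior of $d_p$ at the two ends}

We need one fact about each end of the interval $(-\infty,b_p)$.
\begin{itemize}
\item[(a)] If $p<\vt$, the limit of $d_p(x)$ as $x\uparrow b_p$ is nonnegative.
\item[(b)] There is no $p$ for which $d_p$ is both positive and nonincreasing on a half-line $(-\infty,x)$.
\end{itemize}
For (a), note that $A_px\to\vt$ as $x\uparrow b_p$. Thus $u_2(A_px)\to0$, while $u_1\ge0$. If $v_r=-\infty$, then (b) follows from $d_p(-\infty)=M-M=0$.

Now let $v_r$ be finite, and consider first $p\le v_r$. For $x<p$ and $1\le j\le k$, put $v=p+j(x-p)<v_r$. For almost every $j$,
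\[
\frac{d}{dj}\frac{f(p+j(x-p))}{j}=-\frac{f(v)+f'(v)(p-v)}{j^2}\le-\frac{f(v)+f'(v)(v_r-v)}{j^2}\le0,
\]
where we used $f'(v)\le0$ and \e{reset}. Hence $f(A_px)/k\le f(x)$, and \e{mu} gives $g_p<0$ on $(-\infty,p)$. By \e{key}, $d_p'>0$ there. This proves (b) for $p\le v_r$.

Since $d_{v_r}(v_r)=0$, we have also shown that $d_{v_r}<0$ on $(-\infty,v_r)$. For $p>v_r$ we have $A_px<A_{v_r}x$, and $u_2$ is decreasing. Therefore $d_p<d_{v_r}<0$ on $(-\infty,v_r)$, which proves (b) in the remaining case.

\subsubsection{Proof that $S$ is monotonic along the rate contour lines}

We claim that
\begin{equation}\label{S}
S_1(z)\le S_2(z)\qquad\text{for all }z\in(z_-,0).
\end{equation}
Suppose that $S_2(z)<S_1(z)$ for some $z$. Define $x_1,x_2$ by $u_i(x_i)=-z$, and choose the center $p$ so that $A_px_1=x_2$. This is possible because $k\ne1$. Then $x_1<b_p$, and
\[
d_p(x_1)=0,\qquad d_p'(x_1)=\frac{\sqrt{S_2(z)}-\sqrt{S_1(z)}}{\sqrt{D_1}}<0 .
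\]
If $d_p'\le0$ held on all of $(-\infty,x_1)$, then $d_p$ would be positive and nonincreasing there, contrary to (b). So $d_p'(x_0)>0$ for some $x_0<x_1$.

The integral in \e{key} is thus negative at $x_0$ and positive at $x_1$. Hence there are points $y_0<x_0<y_1<x_1$ with $g_p(y_0)<0<g_p(y_1)$. By \e{shape}, this forces $p<y_1$ and $g_p>0$ on $[y_1,b_p)$. The integral in \e{key} therefore stays positive on $[x_1,b_p)$, so $d_p'<0$ on that interval. As $d_p(x_1)=0$, the limit of $d_p$ at $b_p$ is negative. Since $p<x_1<\vt$, this contradicts (a), and \e{S} is proved.

\subsubsection{Proof that the variance increases strictly}

The functions $S_1$ and $S_2$ are not identical. If they were, the bijection $u_2^{-1}\circ u_1$ of $(-\infty,\vt)$ would have the constant derivative $k$ and would equal $A_p$ for some $p$. Then $d_p\equiv0$, and $g_p\equiv0$ by \e{key}. Taking the infimum of $h_2(A_px)/k=h_1(x)$ over $x<\vt$ would give $\mu_2/k=\mu_1$, contrary to \e{mu}.

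So $S_1\le S_2$ everywhere, and $S_1<S_2$ on some interval. By \e{VS}, $R_1\le R_2$ at every $z$, with strict inequality for $z$ near $0$. It follows that $\sigma_1^2<\sigma_2^2$, which proves part (i).

By \e{weak} and Appendix~\ref{app:strong}, $C_r$ increases from $0$ to $\infty$ if $v_r$ is finite, and from $0$ to $1$ otherwise. The map in (iii) is therefore a continuous bijection between open subsets of the plane. By invariance of domain it is a homeomorphism.

\subsection{Uniqueness for other measures of irregularity}

We now derive (ii) from \e{S}. By Bernstein's theorem, a function of $s>0$ is completely monotone exactly if it is the Laplace transform of a nonnegative measure on $[0,\infty)$. This class is closed under products, and under nonnegative mixtures and pointwise limits whenever these are finite \citep[ch.~1]{SSV12}.

For $z\in(z_-,0)$, let $T_i(z)$ be the passage time of \e{Z} from $z$ to $0$ under input $i$. Its mean is $-z$. The function $\phi_i(z,s)=\lr{e^{-sT_i(z)}}$ solves the backward equation $S_i\phi_i''+\phi_i'=s\phi_i$, where primes denote $z$-derivatives. It tends to $1$ as $z\to0$, because $e^{sz}\le\phi_i\le1$. Define
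\[
\psi(z,s)=\frac{S_1\phi_1''}{s^2}=\frac{s\phi_1-\phi_1'}{s^2}.
\]
Let $\tau_\epsilon$ be the passage time from $z-\epsilon$ to $z$ under input $1$. Its mean is $\epsilon$, and $\phi_1(z-\epsilon,s)=\phi_1(z,s)\lr{e^{-s\tau_\epsilon}}$ by the strong Markov property. Consequently,
\[
\psi=\lim_{\epsilon\downarrow0}\phi_1\,\frac{\lr{e^{-s\tau_\epsilon}-1+s\tau_\epsilon}}{\epsilon s^2}
=\lim_{\epsilon\downarrow0}\frac{\phi_1}{\epsilon}\int_0^\infty e^{-st}\lr{(\tau_\epsilon-t)_+}\,dt .
\]
Thus $\psi$ is completely monotone in $s$, and in particular nonnegative.

Apply It\^o's formula to $e^{-st}\phi_1(Z_t,s)$, where $Z$ starts at $z$ and is driven by input $2$. Stop at the exit from a compact subinterval of $(z_-,0)$. As the subinterval grows, the exit time increases to $T_2(z)$. Bounded convergence on the left and monotone convergence on the right give
\begin{equation}
\frac{\phi_2(z,s)-\phi_1(z,s)}{s^2}=\Big\langle\int_0^{T_2(z)}\Big(\frac{S_2(Z_t)}{S_1(Z_t)}-1\Big)e^{-st}\,\psi(Z_t,s)\,dt\Big\rangle .
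\end{equation}
By \e{S}, the right-hand side is completely monotone. The left-hand side is the Laplace transform of the continuous function $\lr{(t-T_2(z))_+}-\lr{(t-T_1(z))_+}$. By uniqueness of Laplace transforms, this function is nonnegative. Letting $z\downarrow-M$ and using the equality of the means, we obtain
\[
\delta(t):=\lr{(t-T_2)_+}-\lr{(t-T_1)_+}=\lr{(T_2-t)_+}-\lr{(T_1-t)_+}\ge0 .
\]
Up to an affine function of $T$, a convex $\Phi(T)$ equals
\[
\int_{(0,M]}(t-T)_+\,\Phi''(dt)+\int_{(M,\infty)}(T-t)_+\,\Phi''(dt).
\]
Hence $\lr{\Phi(T_2)}=\lr{\Phi(T_1)}+\int\delta(t)\,\Phi''(dt)$. Since the variances differ, $\delta$ is positive on some interval. If $\Phi$ is strictly convex, the measure $\Phi''$ gives positive mass to that interval. This completes the proof of Theorem~\ref{th:main}.

\subsection{Perfect, leaky, quadratic, and exponential neurons}

The reset condition holds whenever the convex function $f$ is affine and nonincreasing below $v_r$, whatever its shape above $v_r$. This includes the PIF ($f=0$) and the LIF ($f=-v$). For both, every positive pair of rate and CV is produced by exactly one input.

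The QIF has $f=v^2$, $v_r=-\infty$, and $\vt=\infty$, so the theorem applies to it as well. A change of the units of voltage and time acts on a quadratic model as
\begin{equation}\label{scale}
(v_r,\mu,D,r,CV)\mapsto(\ell v_r,\ell^2\mu,\ell^3D,\ell r,CV),\qquad\ell>0
\end{equation}
\citep{LLB03}. The CV of the QIF thus depends only on $\alpha=\mu D^{-2/3}$. On a rate contour line we have $M(\alpha,1)=D^{1/3}/r$, so $\alpha$ decreases through all real values as $D$ grows. By Theorem~\ref{th:main}, the CV is a strictly decreasing function of $\alpha$. This proves the monotonicity that \citet{VL09a} took as given.

The EIF with onset voltage $v_T$ and slope factor $\Delta_T>0$ has
\begin{equation}
f(v)=-v+\Delta_Te^{(v-v_T)/\Delta_T},\qquad v_r>-\infty,\qquad v_T\le\vt\le\infty .
\end{equation}
Before the normalization in (A1), its minimum is $\Delta_T-v_T$. The left-hand side of \e{reset} equals $-v_r+(\Delta_T+v_r-v)e^{(v-v_T)/\Delta_T}$, and its infimum over $v<v_r$ is $-v_r$. The reset condition is therefore equivalent to
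\begin{equation}\label{eif}
v_r\le v_T-\Delta_T .
\end{equation}
Under \e{eif}, every positive pair of rate and CV is produced by exactly one input to the EIF.

\section{Integrate \& fire neurons with a nonconvex leak}\label{sec:leak}

By a \emph{nonlinear leak} we mean a model with finite reset and threshold and a continuously differentiable $f$ such that $-c_2\le f'\le-c_1$, for constants $c_1,c_2>0$.

\begin{theorem}\label{th:leak}
If a nonlinear leak is not convex on $[v_r,\vt]$, then for every sufficiently small rate there are two inputs with that rate and with equal CV. For a nonlinear leak that is affine below the reset, uniqueness therefore holds if and only if $f$ is convex.
\end{theorem}

The LIF thus lies on the boundary of the set of models with uniqueness. Any sufficiently small nonzero multiple of a smooth bump supported in $(v_r,\vt)$, added to $f=-v$, destroys the property.

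The second statement follows from the first and from Theorem~\ref{th:main}. To prove the first, we examine how the CV approaches its Poissonian value. Fix $\mu$ such that $h$ vanishes at a point $x_s\in(v_r,\vt)$, and let $\Delta U=\int_{x_s}^{\vt}[f(x_s)-f(v)]\,dv$ be the barrier height. As $D\to0$,
\begin{equation}\label{poisson}
D\ln M\to\Delta U,\qquad 1-CV^2\sim\frac{2\ln(1/D)}{M\,|f'(x_s)|}.
\end{equation}
The first relation follows from Eqs.~(\ref{M}) and (\ref{laplace}). The second is proved in Appendix~\ref{app:poisson}.

If $f$ is not convex on $[v_r,\vt]$, there are points $v_r<x_2<x_1<\vt$ with $|f'(x_2)|<|f'(x_1)|$. Put $\mu_i=-f(x_i)$. The barriers then satisfy $\Delta U_1<\Delta U_2$. By continuity, for all small $r$ we can choose $D_i\le1$ with $M(\mu_i,D_i)=1/r$, and necessarily $D_i\to0$ as $r\to0$. In this limit \e{poisson} gives
\[
D_i\sim\frac{\Delta U_i}{\ln(1/r)},\qquad 1-C_r(D_i)^2\sim\frac{2r\ln\ln(1/r)}{|f'(x_i)|}.
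\]
For small $r$ we thus have $D_1<D_2$ and $C_r(D_1)>C_r(D_2)>0$. By \e{weak}, $C_r$ takes the value $C_r(D_2)$ also at some $D<D_1$. This proves Theorem~\ref{th:leak}.

\section{Integrate \& fire neurons that violate the reset condition}\label{sec:reset}

\begin{theorem}\label{th:reset}
Uniqueness fails in each of the following cases:
\begin{enumerate}
\item[(i)] any model satisfying (A1)--(A3) with $\mu_0=-\infty$, $v_r>v_*$, and $f(v_r)>\min f$;
\item[(ii)] the model $f=v^2$, $\vt=\infty$, with any finite reset;
\item[(iii)] the EIF with $\vt=\infty$ and $v_r>v_T-\epsilon_0\Delta_T$, where $\epsilon_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

By (iii), the margin $\Delta_T$ in \e{eif} is optimal up to a constant factor.

\subsection{Reset above the minimum of the nonlinearity}

In case (i) we find a contour line on which rare excursions below the reset make the CV diverge at weak noise.

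Consider the average of $f$ over $[y,v_r]$. It tends to $f(v_r)$ as $y\to v_r$ and to $\infty$ as $y\to-\infty$, and it is smaller than $f(v_r)$ at $y=v_*$. So it attains a minimum value $-\mu_c<f(v_r)$ at some $y_c<v_r$. The time $T_c=\int_{v_r}^{\vt}dv/(f+\mu_c)$ is finite.

At $\mu=\mu_c$ we have $U(y_c)=U(v_r)$ and $U'(v_r)<0$. The exponent in \e{V} is then positive for $y_1=y_2=y_c$, $w$ slightly below $v_r$, and $x$ sufficiently close to $v_r$. Fix $\mu>\mu_c$ so close to $\mu_c$ that the exponent is still positive at such a point. Then $\sigma^2(\mu,D)\to\infty$ as $D\to0$, by \e{laplace}.

On the other hand, $\int_y^{v_r}h\,dv\ge(\mu-\mu_c)(v_r-y)$ for all $y<v_r$, so $m(v_r)\le1/(\mu-\mu_c)$. Inequality (\ref{parts}) of Appendix~\ref{app:basic} gives $\limsup_{D\to0}M(\mu,D)\le T_c$. For $r<1/T_c$ and small $D$, it follows that $\mu_r(D)<\mu$. The variance is decreasing in the mean input, so $C_r(D)\to\infty$ as $D\to0$.

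Suppose that uniqueness held. Then $C_r$ would be strictly decreasing for $r<1/T_c$ and, by \e{weak}, strictly increasing for large $r$. The continuous function $r\mapsto C_r(2)-C_r(1)$ would have a zero, which contradicts uniqueness. This proves (i).

\subsection{Quadratic neuron with a finite reset}

We first take $v_r=0$, a value that \e{scale} preserves. Then the CV again depends only on $\alpha=\mu D^{-2/3}$, and $\alpha\to-\infty$ as $D\to\infty$ on a rate contour line. We may compute this limit by setting $\mu=-1$ and letting $D\to0$, with $U(x)=x-x^3/3$.

Squaring \e{M} shows that $M^2$ is given by the expression in \e{V}, integrated over $\{0<w<x,\ y_1<w,\ y_2<x\}$ instead. Hence $\sigma^2-M^2$ is the integral over $\Omega_+$ minus the integral over $\Omega_-$, where
\[
\Omega_+=\{y_1,y_2<w<0<x\},\qquad\Omega_-=\{y_1<w<y_2<x,\ w>0\}.
\]
Write the numerator of the exponent as $\int_{y_1}^wU'+\int_{y_2}^xU'$. On $\Omega_+$ its supremum is $2/3+4/3=2$. On $\Omega_-$ the two intervals are disjoint, so it is at most $\int_{-1}^1U'=4/3$. Since $D\ln M^2\to8/3$, \e{laplace} shows that $CV>1$ for small $D$ and that $D\ln(CV^2-1)\to-2/3$.

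Returning to the contour line, we see that $C_r(D)$ tends to $1$ from above as $D\to\infty$. It tends to $0$ as $D\to0$, by \e{weak}. Consequently,
\begin{equation}\label{three}
C_r(D_2)>\max\{C_r(D_1),C_r(D_3)\}\quad\text{for some $r$ and some }D_1<D_2<D_3 .
\end{equation}
This property excludes uniqueness.

The property is also stable. Suppose that the functions $M$ and $\sigma^2$ of a sequence of models converge pointwise to those of a model satisfying \e{three}. All these functions are continuous and strictly decreasing in $\mu$. Therefore $\mu_r(D_i)$ and $C_r(D_i)$ converge as well, and \e{three} holds for all late members of the sequence.

In particular, \e{three} holds for the quadratic model with any sufficiently small $|v_r|$. By \e{scale}, it holds for every finite $v_r$. This proves (ii).

\subsection{Exponential neuron with a reset near the onset voltage}

Let $v_r=v_T$ and $\vt=\infty$. For any $\epsilon\in(0,1]$, the substitution $v=v_T+\epsilon\Delta_Tx$, with the new time $\epsilon t/2$, turns the EIF into the model with reset $0$, infinite threshold, and nonlinearity
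\[
f_\epsilon(x)=\frac{2(e^{\epsilon x}-1-\epsilon x)}{\epsilon^2}=2x^2\int_0^1(1-t)e^{\epsilon xt}\,dt .
\]
As $\epsilon\to0$, $f_\epsilon$ tends to $x^2$ locally uniformly. Moreover $f_\epsilon\ge\min\{x^2,f_1\}$, and this lower bound satisfies (A1)--(A3). By dominated convergence, the integrals (\ref{M}) and (\ref{V}) tend to those of the quadratic model with $v_r=0$. So \e{three} holds for small $\epsilon$, and hence for the EIF with $v_r=v_T$.

Up to a change of units, the EIF with infinite threshold depends only on $(v_r-v_T)/\Delta_T$. By stability, \e{three} persists while this ratio is smaller in modulus than some $\epsilon_0>0$. All resets above $v_T$ are covered by (i). This completes the proof of Theorem~\ref{th:reset}.

\section{Conclusions}\label{sec:conc}

The uniqueness found by \citet{VL09a} in three models has a common cause. If the nonlinearity is convex and the reset condition holds, then raising $D$ at fixed rate does not lower the effective noise intensity at any stage of the passage to threshold. This orders the ISI distributions, and it makes rate and CV a global coordinate system for the input. The exponential model belongs to this class when $v_r\le v_T-\Delta_T$. For resets near or above $v_T$, a fit of the EIF to rate and CV can have more than one solution.

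Our results do not classify all models. The reset condition is sufficient and cannot be dropped, but we have not shown that it is necessary. In particular, the EIF with $v_T-\Delta_T<v_r\le v_T-\epsilon_0\Delta_T$ remains undecided, and our proof gives no numerical value for $\epsilon_0$. The ambiguities of Theorem~\ref{th:leak} are found at low rates and at a CV close to one, so uniqueness may well survive for a nonconvex leak in other firing regimes. Shot noise, colored noise, and models with additional variables are not covered by our argument.

\appendix

\section{Some properties of the first two moments}\label{app:basic}

Far to the left, $h$ is positive and nonincreasing, and \e{m} gives $m\le1/h$. Suppose that $h$ is positive and nondecreasing on $[x_0,\vt)$, as is the case for large $x_0$ when $\vt=\infty$. On this interval, \e{m} gives $m\le\max\{m(x_0),1/h(x_0)\}$. Writing $m=(1-Dm')/h$ and integrating by parts, we also obtain
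\begin{equation}\label{parts}
\int_{x_0}^{\vt}m\,dx\le\int_{x_0}^{\vt}\frac{dx}{h}+\frac{D\,m(x_0)}{h(x_0)} .
\end{equation}
With (A3), these bounds show that $m$ is bounded and that $M$ is finite. The variance is then finite too, since
\begin{equation}\label{vb}
\sigma^2\le2M\sup R\le2DM\sup m^2 .
\end{equation}

For $y<x$ we have $U(x)-U(y)=-\int_y^xf\,dv-\mu(x-y)$, with $f\ge0$. The integrands in Eqs.~(\ref{M}) and (\ref{V}) are therefore nonincreasing in $1/D$ and strictly decreasing in $\mu/D$, if these are taken as independent variables. This gives strict monotonicity in $\mu$. Dominated convergence gives continuity, and $M\to0$ as $\mu\to\infty$. Monotone convergence gives $M\to\infty$ as $\mu\downarrow\mu_0$.

It remains to prove \e{weak}. For $\mu>0$, \e{m} shows that $m\le1/\mu$ and that $m\to1/h$ as $D\to0$. By Fatou's lemma,
\[
\liminf_{D\to0}M(\mu,D)\ge T_0(\mu):=\int_{v_r}^{\vt}\frac{dv}{f+\mu}.
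\]
Suppose that $T_0(\mu)>1/r$ for some $\mu>0$. Then $\mu_r(D)>\mu$ for small $D$, and \e{vb} gives $C_r(D)^2\le2Dr/\mu^2\to0$. Such a $\mu$ exists for all large $r$. If $v_r\le v_*$, it exists for all $r$: the function $f$ is locally Lipschitz and vanishes at $v_*\in[v_r,\vt]$, so $T_0(\mu)\to\infty$ as $\mu\downarrow0$.

\section{Strong-noise limit of the CV for convex models}\label{app:strong}

We work under the hypotheses of Theorem~\ref{th:main}. Put $\lambda=\sqrt D$, $\nu=\mu/\lambda$, and $X=(v-v_*)/\lambda$. The function $\tilde m(X)=\lambda m(v)$ satisfies
\[
\tilde m'+\tilde h\,\tilde m=1,\qquad\tilde h=F_\lambda+\nu,\qquad F_\lambda(X)=\frac{f(v_*+\lambda X)}{\lambda},
\]
and we have $dz=\tilde m\,dX$ and $S=\tilde m^2$.

Let $\lambda\to\infty$ at fixed $\nu>\mu_0$. By convexity, $F_\lambda$ is nondecreasing in $\lambda$, so $\tilde m$ is nonincreasing in $\lambda$. The $X$-intervals between reset and threshold form a nested decreasing family. On the side of a finite end, each $X\ne0$ eventually leaves the interval. On the side of an infinite end, (A3) forces $F_\lambda\to\infty$, and hence $\tilde m\to0$. So $M\to0$ by dominated convergence.

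On a rate contour line, $\nu$ is decreasing by \e{mu}. Its limit must be $\mu_0$, since otherwise $M$ would tend to zero by the preceding argument. From now on we let $D\to\infty$ along such a line.

\paragraph{Finite reset.}
We first show that the value $R_r$ of $R$ at the reset diverges. If $\mu_0=0$, then $m=1/\mu$ below the reset, and $R_r=\nu^{-2}\to\infty$.

If $\mu_0=-\infty$, recall that $f$ grows at most linearly at $-\infty$. Thus $h\le-N\lambda$ on $[v_r-2\lambda,v_r]$, for some $N=N(\lambda)\to\infty$. On $[v_r-\lambda,v_r]$ this gives $\lambda m\ge B:=(e^N-1)/N$. There, \e{Rode} yields $\lambda\,dR/dx\ge B-R/B$. Hence $R_r\ge B^2(1-e^{-1/B})\to\infty$.

For $z>-M$, \e{VS} gives $R\ge R_r\exp(-\int_{-M}^zdz'/S)$. By \e{S}, the exponential factor is nondecreasing in $D$. Therefore $\sigma^2\to\infty$.

\paragraph{Reset at $-\infty$.}
Here $z_-=-M$ and $\nu\to-\infty$. It suffices to show that $S\to\infty$ in measure on $(-M,0)$. Indeed, by \e{S} the convergence is then monotone and holds almost everywhere. Dominated convergence in \e{VS} gives $R\to z+M$ and $\sigma^2\to M^2$.

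Fix $\epsilon,B>0$. For large $\lambda$ we have $F_\lambda(-\epsilon)\ge2|\nu|$, and also $F_\lambda(\epsilon)\ge2|\nu|$ if $\vt=\infty$. Otherwise, along a sequence $\lambda\to\infty$, convexity would give $\tilde h\le-|\nu|/2$ on an interval of length $\epsilon/4$ adjacent to $0$. At distance $t$ from its left end we would have $\tilde m\ge2(e^{|\nu|t/2}-1)/|\nu|$, and $M$ would diverge. It follows that $\tilde h\ge F_\lambda/2\ge|\nu|$ for $|X|\ge\epsilon$.

The set $\{z:S<B^2\}$ has measure $\int\tilde m\,1_{\{\tilde m<B\}}\,dX$, which we split into three parts. The range $|X|<\epsilon$ contributes at most $2\epsilon B$. For $X\le-\epsilon$ we have $\tilde m\le1/\tilde h$, so this range contributes at most $2\int_{-\infty}^{v_*-\lambda\epsilon}dv/f\to0$.

The range $X\ge\epsilon$ is eventually empty if $\vt$ is finite. Otherwise put $n=\min\{\tilde m,B\}$, so that $\tilde m\,1_{\{\tilde m<B\}}\le(1-n')/\tilde h$ almost everywhere. Integrating by parts as in \e{parts}, we bound the contribution by
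\[
2\int_{v_*+\lambda\epsilon}^\infty\frac{dv}{f}+\frac{B}{|\nu|}\to0 .
\]
Since $\epsilon$ and $B$ were arbitrary, $S\to\infty$ in measure, and $C_r(D)\to1$.

\section{Approach to the Poissonian limit for a nonlinear leak}\label{app:poisson}

We prove the second relation in \e{poisson}. Let $\eta=R/(Dm)>0$. Integrating \e{Rode} gives $\int_{v_r}^xm\,dy-R(x)=\int_{v_r}^x\eta\,dy-R(v_r)$. We multiply by $m(x)/M$ and integrate again, which yields
\begin{equation}\label{def}
\frac{M^2-\sigma^2}{2M}=\int_{v_r}^{\vt}\frac{m(x)}{M}\Big(\int_{v_r}^x\eta\,dy\Big)dx-R(v_r).
\end{equation}
Since $h$ is decreasing, $m$ is increasing by \e{m}. Hence $hm\le1$, $R\le Dm^2$, and $\eta\le m$. In particular, $R(v_r)\le D/h(v_r)^2\to0$.

By Eqs.~(\ref{m}) and (\ref{Rode}),
\[
D\eta'+\gamma\eta=1,\qquad\gamma=\frac2m-h\ge|h|,\qquad\gamma^2=h^2+\frac{4Dm'}{m^2}.
\]
The derivative $m'$ is bounded near $-\infty$, so differentiation of \e{m} gives $m'=K(|f'|m)\le c_2m^2$. With $\chi=(h^2+4c_2D)^{-1/2}$ we therefore have $|h|\le\gamma\le1/\chi$.

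Because $|h(x)|\ge c_1|x-x_s|$, the integral of $\gamma$ over any interval of length $t$ is at least $c_1t^2/4$. As $\eta$ is bounded near $-\infty$,
\[
\eta(x)=\frac1D\int_0^\infty\exp\Big(-\frac1D\int_{x-t}^x\gamma\,dy\Big)dt\le\sqrt{\frac{\pi}{c_1D}} .
\]
Now integrate the identity
\[
\eta-\chi=(1-\gamma\chi)\eta-D\chi\eta'
\]
from $v_r$ to $x$. We have $0\le1-\gamma\chi\le1-h^2\chi^2=4c_2D\chi^2$, and the integral of the last expression is $O(\sqrt D)$. So the first term contributes $O(1)$. The function $\chi$ is unimodal with maximum $O(D^{-1/2})$. After an integration by parts, the second term also contributes $O(1)$. For every fixed $x\in(x_s,\vt]$, we conclude that
\[
\int_{v_r}^x\eta\,dy=\int_{v_r}^x\frac{dy}{\sqrt{h^2+4c_2D}}+O(1)\sim\frac{\ln(1/D)}{|f'(x_s)|}.
\]
The left-hand side is nonnegative and increasing in $x$. For fixed $x\in(x_s,\vt)$, \e{laplace} shows that the probability density $m/M$ gives vanishing mass to $[v_r,x]$ as $D\to0$. The right-hand side of \e{def} is thus asymptotic to $\ln(1/D)/|f'(x_s)|$, which is the claim.

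\end{document}
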